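# The computational price of orthogonality in reduced rank regression with a sparse singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Summary.** Methods that fit a sparse singular value decomposition to a coefficient matrix often give up exact orthogonality. We determine how much this can cost in the worst case, and how much can be won back in polynomial time, for Gaussian errors, an orthogonal design and known supports. Risk is measured uniformly near a rank $r$ matrix with distinct singular values. In large samples, an estimator that ignores orthogonality is always within a factor of about $2r$ of the minimax risk. Assuming that one-way functions secure against polynomial size circuits exist, we construct supports for which constrained least squares has risk at most $r^{1+\varepsilon}/n$, whereas every estimator computed from the sufficient statistic in polynomial time has risk at least $r^{2-\varepsilon}/n$. The singular values may be widely separated, and $n$ may range from $r^{10}$ to exponential in $r$. We also show that, with correct supports and $\sqrt n$-accuracy, the departure from orthogonality can be reduced to order $n^{-1}$ in polynomial time on a well-conditioned class, but to no higher order unless NP = RP.

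*Keywords:* Computational lower bound; One-way function; Oracle estimator; Orthogonality; Reduced rank regression

## 1. Introduction

Chen *et al.* (2012) proposed estimating a regression coefficient matrix through a singular value decomposition (SVD) with sparse singular vectors. To make the computation feasible they relaxed orthogonality, and argued that the oracle properties of selection consistency and asymptotic normality survive. They left open whether an efficient method can produce layers that are both sparse and orthogonal. We show that in general it cannot, under standard complexity assumptions, and that the statistical benefit of orthogonality can be out of reach as well.

Consider the model
$$Y=XC+E,\qquad X^TX=nI_p,\tag{1.1}$$
where $C$ is $p\times q$ and $E$ has independent standard normal entries. A sufficient statistic is
$$Z=X^TY/n=C+\tau G,\qquad \tau=n^{-1/2},\tag{1.2}$$
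with $G$ standard normal. Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm, and constants in $O(\cdot)$ are absolute.

Let $C_0=U_0D_0V_0^T$ have rank $r$ and singular values $d_1>\dots>d_r>0$. Let $S$ be the total number of non-zero entries of $U_0$ and $V_0$. The *oracle model* $\mathcal M$ consists of all $UDV^T$ such that $D$ is diagonal and non-negative, and $U$ and $V$ have orthonormal columns and vanish wherever $U_0$ and $V_0$ do. The *exact oracle* $\hat C^{\rm or}$ is a point of $\mathcal M$ nearest to $Z$. We assess estimators by
$$R_n(\hat C,\rho)=\sup_{C\in\mathcal N(\rho)}n\,E_C\|\hat C-C\|^2,\qquad \mathcal N(\rho)=\{C\in\mathcal M:\|C-C_0\|\le\rho\}.\tag{1.3}$$

Summing the degrees of freedom of Chen *et al.* (2012) over the layers gives $S-r$. Orthogonality can remove most of these parameters. For example, suppose that $U$ is one dense row above a triangular block, as for Helmert contrasts. It has about $r^2/2$ non-zero entries, but its first row determines the others up to signs.

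We prove three results.

(a) In large samples, a polynomial time estimator that ignores orthogonality has $R_n\le S-r+o(1)$. No estimator has $R_n$ below $S/(2r)-o(1)$.

(b) If one-way functions secure against polynomial size circuits exist, there are supports with $S=O(r^2)$ for which the exact oracle has $R_n\le r^{1+\varepsilon}$, but every polynomial time estimator has $R_n\ge r^{2-\varepsilon}$. This holds for $n$ from $r^{10}$ to exponential in $r$. The estimator may know $C_0$ and may output any matrix.

(c) Any $\sqrt n$-consistent $\hat U$ has $\|\hat U^T\hat U-I\|=O_p(n^{-1/2})$. On a well-conditioned class, one convex step improves the exponent from $1/2$ to $1$ while keeping the supports and the $\sqrt n$-rate. Any further improvement is NP-hard under randomized reductions.

Thus relaxing orthogonality can lose a factor of nearly $r$, and where our examples make it do so, polynomial time can recover at most a factor $O(r^\varepsilon)$.

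Later work on this model has mostly concerned upper bounds. Ma *et al.* (2014) obtained nearly minimax rates under row and column sparsity, and Chen *et al.* (2020) analysed deflation methods. Uematsu *et al.* (2019) derived error bounds, under a relative spectral gap, for an exactly orthogonal estimator defined by a non-convex problem. For sparse principal components, Cory-Wright and Pauphilet (2022) studied relaxations of the joint constraints. Del Pia and Zhou (2026) proved that the optimization problem, including the choice of supports, is weakly NP-hard for two components, and gave an approximation scheme for fixed rank and number of components. Hardness of optimization does not by itself bound the risk of an estimator.

The risk and testing lower bounds of Berthet and Rigollet (2013) and Ma and Wu (2015) assume that finding a planted clique is hard. They concern weak signals with unknown supports, and they disappear once the supports are revealed. Zhang *et al.* (2014) used a worst case assumption for ill-conditioned sparse regression, with estimators required to be sparse; result (c) is in that spirit. We know of no earlier computational lower bound on the risk for a sparse SVD with known supports.

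Our construction uses three established ideas. Encoding equations by incidences goes back to von Staudt and underlies the theorem of Mnëv (1988). Lines over a finite field give many sets with small intersections, as in Nisan and Wigderson (1994). Cryptography was used to separate computational from statistical sample sizes by Decatur *et al.* (1999) and Servedio (2000). The main work here is to make the encoding economical: $r$ layers must carry nearly $r^2$ computations while leaving only about $r$ parameters free.

Section 2 describes two estimators, and Section 3 gives the construction. The theorems are stated and proved in Section 4. Section 5 discusses their scope.

## 2. Two estimators with relaxed orthogonality

### 2.1. The relaxed oracle

Given the supports, the *relaxed oracle* $\hat C^{\rm rel}$ is the following one-step estimator. Its first step is a standard noise splitting device, also used by Ma *et al.* (2014).

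(a) Draw an independent standard normal matrix $G'$. Put $Z_1=Z+\tau^{3/4}G'$ and $Z_2=Z-\tau^{5/4}G'$. These two matrices are independent.

(b) Compute the leading $r$ pairs of singular vectors of $Z_1$. Set the entries outside the supports to zero, obtaining $\tilde U$ and $\tilde V$.

(c) Project $Z_2$ onto the linear space $\mathcal L=\{A\tilde V^T+\tilde UB^T\}$, where $A$ and $B$ range over matrices that vanish wherever $U_0$ and $V_0$ do, respectively.

### 2.2. A convex correction

Given a sparse pilot estimate $\tilde U$, minimize the convex function
$$f(\Delta)=\|\tilde U^T\tilde U-I+\tilde U^T\Delta+\Delta^T\tilde U\|+\|\Delta\|^2\tag{2.1}$$
to accuracy $1/n$, over matrices $\Delta$ that vanish wherever $\tilde U$ does. Return $\hat U=\tilde U+\hat\Delta$.

To analyse both estimators we use the following perturbation bound (Yu *et al.*, 2015, corollary 1, applied to the symmetric dilation). If the positive singular values of $C$ are separated from each other and from zero by $g$, then each of the leading $r$ left and right singular vectors of $C+\Delta$ is, up to sign, within $O(\|\Delta\|/g)$ of the corresponding vector of $C$.

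## 3. Encoding computations in sparse orthogonal layers

### 3.1. A single system of equations

We work with systems in variables $x_1,\dots,x_m$, each of which occurs in some equation. The equations have the forms
$$x_i+x_j=x_h\qquad\text{or}\qquad 2x_i+x_i^2=x_j+x_h,\tag{3.1}$$
with $i,j,h$ distinct.

**Lemma 1.** An equation $x+y=z$ or $xy=z$, in variables that need not be distinct, can be replaced by $O(1)$ equations (3.1) with $O(1)$ new variables, so that the following hold.

(a) Every solution extends uniquely. The new variables are fixed polynomials in $x,y,z$, with values in $[0,4]$ when $x,y,z\in\{0,1\}$. For an addition, each new variable is zero or duplicates an old one.

(b) If all variables are $O(1)$ and the new equations hold up to error $\delta\ge0$, then the old equation holds up to $O(\delta)$.

*Proof.* With new variables $o$ and $x'$, the equations $o+x=x'$ and $o+x'=x$ say that $o=0$ and $x'=x$. Such duplicates remove repeated variables from an addition. To create $y'=x^2$, create $x''=x+x$ and impose $2x+x^2=x''+y'$. Finally, $xy=z$ is equivalent to $(x^2+y^2)+(z+z)=(x+y)^2$; introduce a variable for each intermediate expression. Both claims follow by substitution. ∎

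Write $\xi_i=1+x_i$, and let $e_i$ be the $i$th unit vector. Given a system (3.1), define a graph $H$ whose vertices $k=1,\dots,K$ are labelled by vectors $a_k(x)\in\mathbb R^m$.

(a) For each $i$ there are three *probes*, labelled $e_i$, $-e_i$ and $-e_i/\xi_i$. The first two are adjacent.

(b) For each $i$, choose two other indices $j,h$, and add an adjacent pair labelled $e_i+e_j+e_h$ and $e_i-e_j-e_h$.

(c) For each equation add an adjacent pair. One label is $\xi_ie_i+\xi_je_j+\xi_he_h$. The other is $-e_i-e_j+e_h$ for the first form in (3.1), and $\xi_ie_i-e_j-e_h$ for the second.

(d) Join each vertex from (b) or (c) whose $i$th entry is written as $1$, $-1$ or $\xi_i$ to the probe $-e_i$, $e_i$ or $-e_i/\xi_i$, respectively.

Thus $K$ is $5m$ plus twice the number of equations. The quantity $1+a_k(x)^Ta_l(x)$ vanishes identically on the edges from (a), (b) and (d). On an edge from (c), it is the difference between the two sides of the equation. The converse is also true, and is stable.

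**Lemma 2.** Let $b_1,\dots,b_K$ have the same zeros and signs as $a_1(0),\dots,a_K(0)$, with non-zero entries of absolute value in $[1/6,6]$. Suppose that $|1+b_k^Tb_l|\le\delta$ on every edge. Define $x_i$ by equating the vector at the third probe for $i$ with $-e_i/(1+x_i)$. Then $\|b_k-a_k(x)\|=O(\delta)$ for all $k$, and $x$ satisfies every equation up to $O(\delta)$.

*Proof.* Let the vector at the first probe be $\zeta_ie_i$, with $\zeta_i>0$. The vector at the second probe is then $\{-1/\zeta_i+O(\delta)\}e_i$. By the edges (d), entries written as $1$, $-1$ and $\xi_i$ equal $\zeta_i$, $-1/\zeta_i$ and $\xi_i$, up to $O(\delta)$. The edge (b) gives $1+\zeta_i^2-1-1=O(\delta)$, so $\zeta_i=1+O(\delta)$. This proves the first claim, and the edges (c) give the second. ∎

### 3.2. Extension to many copies

Let $w\ge K$ be prime and put $r=Kw$. Index $r$ columns by pairs $(k,u)$, with $1\le k\le K$ and $u\in\mathbb F_w$. The columns with a given $k$ form *group* $k$ and are listed consecutively.

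A *copy* is one of the $w^2$ affine maps $c:\mathbb F_w\to\mathbb F_w$. It occupies the columns $(k,c(k))$, $1\le k\le K$. Each column lies in $w$ copies, and two columns in different groups lie in exactly one common copy.

Declare each variable to be *shared* or *private*. A *state* $\mathbf x=(x^c)$ assigns a vector $x^c\in\mathbb R^m$ to each copy, with shared variables equal across copies. It is a *solution state* if every $x^c$ solves the system. Fix a solution state $\mathbf x_0$ with entries in $[0,4]$, and fix $d_1>\dots>d_r\ge1$. We build a matrix in three steps.

*Step 1: core rows.* The matrix $A$ has a row of ones, called row 0. Each shared variable $i$ has one row, with entry $a_k(x^c)_i$ throughout group $k$; this entry does not depend on $c$. Each private variable $i$ has one row for every copy $c$, with entry $a_k(x^c)_i$ in column $(k,c(k))$ and zeros elsewhere. Writing $A_k$ for group $k$ of $A$, uniqueness of the common copy gives
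$$(A_k^TA_l)_{c(k),c(l)}=1+a_k(x^c)^Ta_l(x^c),\qquad k\ne l.\tag{3.2}$$

*Step 2: non-adjacent groups.* For each non-adjacent pair $k<l$, take new parameters $\theta_1,\theta_2,\theta_3\in\mathbb R^w$. Append $w+1$ rows which vanish outside groups $k$ and $l$, and on these groups equal
$$\begin{pmatrix}\theta_1^T&\theta_2^T\\ \operatorname{diag}(\theta_3)&M\end{pmatrix},\qquad M=-\operatorname{diag}(\theta_3)^{-1}(A_k^TA_l+\theta_1\theta_2^T).\tag{3.3}$$
These rows make the two groups orthogonal and affect no other pair of distinct groups. Call the resulting matrix $B$. Put $Q=\eta B\operatorname{diag}(\gamma)$, where $\eta=r^{-2}$ and $\gamma\in\mathbb R^r$ is a parameter.

*Step 3: columns within a group.* Let $F$ be $Q^TQ$ with the entries between different groups set to zero. For a diagonal matrix $D$, let $T$ be the Cholesky factor of $D^2-F$. That is, $T$ is upper triangular with positive diagonal and $T^TT=D^2-F$. It is block diagonal. Define
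$$\Psi(\mathbf x,\omega)=\begin{pmatrix}Q\\T\end{pmatrix},$$
where $\omega$ collects all the $\theta$s, $\gamma$ and the diagonal of $D$.

The vector $\omega$ has $O(Kr)$ co-ordinates, and $\Psi$ has $p\le1+mw^2+K^2w+r\le r^2$ rows. Let $\omega_0$ have all $\theta$-entries equal to 10, all $\gamma$-entries equal to 1, and $D=\operatorname{diag}(d_1,\dots,d_r)$. The *box* is the set of $(\mathbf x,\omega)$ within $1/10$ of $(\mathbf x_0,\omega_0)$ in every co-ordinate. Set $C_0=\Psi(\mathbf x_0,\omega_0)$.

The next lemma controls step 3 without any bound on $d_1/d_r$.

**Lemma 3.** Let $D$ be diagonal with entries at least $1/2$, and let $F$ be symmetric with $\|F\|\le1/32$. Then $D^2-F$ has a Cholesky factor $T$, and $\|T-D\|\le1/8$. For two such pairs,
$$\|T-T'\|\le4\|F-F'\|+2\|D-D'\|.$$
If all off-diagonal entries of $F$ are positive, then $T_{uv}\le-F_{uv}/T_{uu}$ for $u<v$.

*Proof.* The map $\mathcal A(N)=DN+N^TD$, from upper triangular to symmetric matrices, satisfies $\|\mathcal A(N)\|\ge\|N\|/2$ and is therefore invertible. With $T=D+N$, the required equation is $N=-\mathcal A^{-1}(F+N^TN)$. The right-hand side maps the ball $\|N\|\le1/8$ into itself and has Lipschitz constant at most $1/2$ there. This gives existence.

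Subtracting the equations for two pairs gives
$$\tfrac12\|N-N'\|\le\|F-F'\|+\tfrac14\|N-N'\|+\tfrac14\|D-D'\|,$$
which implies the stated bound. The last claim follows by induction on $u$ from $T_{uu}T_{uv}=-F_{uv}-\sum_{j<u}T_{ju}T_{jv}$. ∎

**Lemma 4.** For $r$ larger than an absolute constant, the following hold on the box.

(a) All matrices $\Psi(\mathbf x,\omega)$ have the same support, with $O(r)$ entries per column. Their non-zero entries have absolute value at least $\eta^2/(4d_1)$.

(b) If two arguments differ by at most $\delta$ in every co-ordinate, their images differ in norm by $O(r\delta)$. The bound improves to $O(\eta r\delta)$ if they have the same $\omega$. It improves to $\Lambda\eta K\delta$, for an absolute constant $\Lambda\ge1$, if they differ only in the private variables of one copy.

(c) The matrix $C_0$ has singular values $d_1,\dots,d_r$ and $V_0=I_r$. For every solution state, $\Psi(\mathbf x,\omega)$ belongs to the oracle model $\mathcal M$ of $C_0$.

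(d) Conversely, every $C\in\mathcal N(2r^{-3})$ equals $\Psi(\mathbf x,\omega)$ for a point of the box with $\mathbf x$ a solution state. Each co-ordinate of this point is an $O(1/\eta)$-Lipschitz function of $C$.

*Proof.* (a) On the box, $0.9\le\xi_i\le5.1$, so expression (3.2) has absolute value below 80. The entries of $\theta_1\theta_2^T$ exceed 98, and the entries of every $M$ lie in $[-19,-1]$. Hence $B$ has constant support, with non-zero entries of absolute value in $[1/6,19]$. Each column has at most $1+3w+K(w+1)=O(r)$ of them.

It follows that $\|Q\|=O(1/r)\le1/8$, so lemma 3 applies. Within a group, no row of $B$ contains entries of opposite signs, and row 0 consists of ones. Thus $F_{uv}\ge0.81\eta^2$ within groups. The last claim of lemma 3, applied to each block, completes the proof of (a).

(b) Each non-zero entry of $Q/\eta$ depends on $O(1)$ co-ordinates, with bounded derivatives. There are $O(r^2)$ such entries. The private variables of one copy affect only $O(K^2)$ of them, namely $O(K)$ core entries and at most one entry of each $M$. Moreover $\|F-F'\|\le\|Q-Q'\|/4$, so $\|T-T'\|\le\|Q-Q'\|+2\|D-D'\|$. The three bounds follow.

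(c) For a solution state, adjacent groups are orthogonal by (3.2), and non-adjacent groups are orthogonal by (3.3). Step 3 then gives $\Psi^T\Psi=D^2$. Together with (a), this proves (c).

(d) Since $V_0=I_r$, the matrix $C$ has orthogonal columns and vanishes wherever $C_0$ does. Read $D$ from its column norms and $\gamma$ from row 0. Divide its upper part by $\eta$ and its columns by the entries of $\gamma$. The result is entrywise within $O(1/r)$ of the base value of $B$. Read the $\theta$s from this matrix.

Two columns of a copy $c$ in adjacent groups overlap only in row 0, the shared rows and the private rows of $c$. Lemma 2 with $\delta=0$ shows that the core entries of this copy are the vectors $a_k(x^c)$, for a solution $x^c$.

A shared variable $x_i^c$ can be read from its row in two places: at the third probe $k$ for $i$, and at the first vertex $l$ of an equation containing $x_i$. It is therefore a function of $c(k)$ alone, and also of $c(l)$ alone. Since all pairs $(c(k),c(l))$ occur, it does not depend on $c$.

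Every parameter has been obtained as a column norm, an entry divided by $\eta$, or a ratio of two entries of order $\eta$, possibly shifted by a constant. This gives the Lipschitz claim and places $(\mathbf x,\omega)$ in the box. Orthogonality of non-adjacent groups now forces (3.3). Finally, the last $r$ rows of $C$ are triangular with positive diagonal, so they equal $T$ by uniqueness of the Cholesky factor. ∎

### 3.3. Boolean circuits

Let $\phi(\kappa,z)$ be a circuit of AND and NOT gates, with a *key* $\kappa\in\{0,1\}^\lambda$, a possibly empty second input $z$, and one output. Give each copy $c$ a label $z_c$, to serve as its second input. Fix an integer $L\ge1$.

Introduce a variable $t$ and one variable for each wire. Only $t$ and the key wires are shared. Impose the following equations:

(i) $x^2=xt$ for every wire $x$;

(ii) $x+x'=t$ if $x'$ is the negation of $x$, and $xx'=x''t$ if $x''$ is the conjunction of $x$ and $x'$;

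(iii) $s_j^2=s_j$ and $x=s_jt$ for the $j$th wire $x$ of the second input, where $s_j$ is a new variable;

(iv) $y_j=y_{j-1}+y_{j-1}$ for $1\le j\le L$, where $y_0$ is the output wire.

An equality of two products is written with one extra variable for their common value. Lemma 1 converts these equations to a system (3.1), with $K=O(\operatorname{size}(\phi)+L)$ and $K\ge L$. In the base state $\mathbf x_0$, take $t$ and all wires to be zero, and take $(s_j)=z_c$ in copy $c$.

Let $\mathbf x(t,\kappa)$ be the solution state in which, in copy $c$, we have $(s_j)=z_c$ and each wire equals $t$ times its Boolean value on input $(\kappa,z_c)$. Write $\beta_c(\kappa)=\phi(\kappa,z_c)$, so that $y_j=2^jt\beta_c(\kappa)$. Apart from $y_1,\dots,y_L$ and their duplicates, every co-ordinate is a polynomial in $t$ of bounded degree with bounded coefficients. Also $\mathbf x(0,\kappa)=\mathbf x_0$.

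For an arbitrary bit string $\beta=(\beta_c)$, let $\bar{\mathbf x}(t,\beta)$ agree with $\mathbf x_0$, except that $y_j$ and its duplicates equal $2^jt\beta_c$ for $j\ge1$. This need not be a solution state. Define
$$C_{t,\kappa}=\Psi\{\mathbf x(t,\kappa),\omega_0\},\qquad W_{t,\beta}=\Psi\{\bar{\mathbf x}(t,\beta),\omega_0\}.$$
The doubling equations make the outputs much larger than the other wires. As a result, $C_{t,\kappa}$ can be imitated from the outputs alone.

**Lemma 5.** Every solution state in the box has the form $\mathbf x(t,\kappa)$. If $r$ is large and $0<2^Lt\le1/r$, then:

(a) $C_{t,\kappa}\in\mathcal M$ and $\|C_{t,\kappa}-C_0\|=O(\eta r2^Lt)$;

(b) $\|C_{t,\kappa}-W_{t,\beta(\kappa)}\|=O(\eta rt)$;

(c) changing one bit of $\beta$ moves $W_{t,\beta}$ by at most $\Lambda\eta K2^Lt$;

(d) there are distinct positions $\iota(c)$, independent of $\kappa$, at which $C_{t,\kappa}$ equals $\eta\{1+2^Lt\beta_c(\kappa)\}$.

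*Proof.* In the box, $s_j^2=s_j$ forces $s_j$ to keep its base value. By (i), each wire is $0$ or $t$. If $t=0$, the state is $\mathbf x_0$. Otherwise the key wires divided by $t$ define $\kappa$, and the equations determine all remaining variables.

Claims (a)–(c) follow from lemma 4, since the relevant states differ by $O(2^Lt)$, $O(t)$ and at most $2^Lt$ per co-ordinate, respectively. For (d), take an entry written as $1+y_L$ in the private row of $y_L$ for copy $c$. ∎

## 4. Theoretical properties

Model (1.1) is assumed throughout. A polynomial time estimator reads $Z$ to polynomially many binary places and may be randomized. Its running time is polynomial in $p$, $q$, $\log n$ and $\log(1+d_1)$. When $n$ is polynomially bounded, this covers polynomial time procedures applied to the raw data, because $Y$ can be simulated from $X$ and $Z$. We use the following conditions.

*Condition 1.* For every $C\in\mathcal N(\rho)$, the $r$ leading singular values are separated from each other and from zero by at least $g>0$, and the singular vectors have the same supports as those of $C_0$.

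*Condition 2.* For each $r$ considered, $d_1>\dots>d_r\ge1$ and $n\ge r^{10}$. Both $\log d_1$ and $\log n$ are bounded by a fixed polynomial in $r$.

*Condition 3.* There is a polynomial time computable function that no polynomial size circuit family inverts with non-negligible probability on the image of a uniform input.

Condition 1 holds for every $C_0$ with distinct singular values once $\rho$ is small. Indeed, by continuity the supports cannot shrink near $C_0$, and in $\mathcal M$ their total size cannot exceed $S$.

Condition 3 implies that pseudorandom functions exist (Håstad *et al.*, 1999; Goldreich *et al.*, 1986). We use this in the following form. There are polynomial size circuits $\phi:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}$ such that, for uniform $\kappa$ and any polynomially many fixed distinct inputs $z$, every polynomial size circuit family distinguishes the bits $\phi(\kappa,z)$ from independent fair bits with advantage tending to zero as $\lambda\to\infty$.

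**Theorem 1** (cost of relaxing orthogonality). Under condition 1,
$$R_n(\hat C^{\rm rel},\rho)\le(S-r)(1+n^{-1/4})+O\!\left(\frac{d_1^2r^2p^2q^2}{g^4\sqrt n}\right),$$
and, with the infimum taken over all estimators,
$$\inf_{\hat C}R_n(\hat C,\rho)\ge\frac{S}{2r}\left(1+\frac{\pi^2S}{n\rho^2}\right)^{-1}.$$

**Theorem 2** (computational lower bound). Assume condition 3 and fix $0<\varepsilon<1$. There is an infinite set of ranks $r$ with the following property. For any singular values and sample sizes satisfying condition 2, there are $p\times r$ matrices $C_0$ with those singular values, not depending on $n$, with $p\le r^2$ and $S=O(r^2)$, such that:

(a) $R_n(\hat C^{\rm or},r^{-3})\le r^{1+\varepsilon}$;

(b) setting $Z$ to zero outside the support of $C_0$ gives $R_n=S-r$;

(c) every polynomial time estimator satisfies $R_n(\hat C,r^{-3})\ge r^{2-\varepsilon}$ for all sufficiently large $r$ in the set.

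Part (c) also holds for polynomial size randomized circuits that depend arbitrarily on $C_0$ and $n$.

The two bounds in theorem 1 are within a factor $O(r)$ once $n$ exceeds a fixed polynomial in $p,q,d_1,1/g$ and $1/\rho$. Theorem 2 exhibits a factor $r^{1-2\varepsilon}$ in that range. Under condition 3, the worst case price of polynomial time therefore has exponent exactly 1 in the rank.

For the last result, call $C$ *regular* if it has rank $r\ge2$, dimensions $p,q\le r^2$, singular values $r,r-1,\dots,1$, and singular vectors whose non-zero entries have absolute value at least $r^{-7}$. Say that $\hat U$ has *orthogonality exponent* $\nu$ if there is a constant $\alpha$ such that, for every regular $C$ and every $n\ge r^\alpha$, with probability at least $2/3$,
$$\operatorname{supp}(\hat U)\subseteq\operatorname{supp}(U),\qquad\|\hat U-U\|\le r^\alpha n^{-1/2},\qquad\|\hat U^T\hat U-I\|\le r^\alpha n^{-\nu}.\tag{4.1}$$
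Column signs may be chosen freely.

**Theorem 3** (attainable orthogonality).

(a) Orthogonality exponent 1 is attained in polynomial time, without knowledge of the supports.

(b) If a randomized polynomial time algorithm attains an exponent $\nu>1$, then NP = RP. This remains true if the algorithm is told the supports and, for a fixed $0<\varepsilon<1$, may violate the support inclusion in $r^{1-\varepsilon}$ columns.

Two facts are used in the reductions. First, the laws of $C+\tau G$ and $C'+\tau G$ are within $\|C-C'\|/\tau$ in total variation. Second, $W_{t,\beta}$ can be computed to polynomially many places in polynomial time, by rational operations and the contraction in lemma 3. The rounded value of $W_{t,\beta}+\tau G$ can thus be sampled with exponentially small error in total variation, which we absorb into $o(1)$ terms.

### 4.1. Proof of theorem 1

Each layer contributes to $\mathcal L$ a space whose dimension is at most the sum of its two support sizes minus 1. Hence $\dim\mathcal L\le S-r$. For $C=UDV^T\in\mathcal N(\rho)$,
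$$C-(U-\tilde U)D(V-\tilde V)^T=UD\tilde V^T+\tilde UD(V-\tilde V)^T\in\mathcal L.$$
Column signs do not affect $\mathcal L$, and zeroing entries outside the true supports cannot increase the error of a singular vector. The perturbation bound therefore gives
$$\operatorname{dist}(C,\mathcal L)=O(d_1r\|Z_1-C\|^2/g^2).$$
The matrix $Z_2$ is independent of $\mathcal L$, and its entries have variance $\tau^2(1+\tau^{1/2})$. Thus
$$E\|\hat C^{\rm rel}-C\|^2\le(S-r)\tau^2(1+\tau^{1/2})+E\operatorname{dist}^2(C,\mathcal L).$$
Since $E\|Z_1-C\|^4=O(p^2q^2\tau^3)$, the first bound follows.

One of the $2r$ singular vectors of $C_0$ has $j\ge S/(2r)$ non-zero entries. By symmetry, suppose that it is the left vector $u_k$. Consider all matrices
$$av_k^T+\sum_{l\ne k}t_lu_lv_l^T,$$
where the $t_l$ are real, and $a$ is supported within $\operatorname{supp}(u_k)$ and orthogonal to the other $u_l$. They form a linear space that contains $C_0$ and lies in $\mathcal M$. Its dimension is at least $\{j-(r-1)\}+(r-1)=j$.

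Hence $\mathcal N(\rho)$ contains a $j$-dimensional cube of half-side $\rho/\sqrt j$. Give each co-ordinate of the cube the squared cosine prior, whose Fisher information is $\pi^2j/\rho^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of each co-ordinate below by $(n+\pi^2j/\rho^2)^{-1}$. Summing, and using $S/(2r)\le j\le S$, gives the second bound. ∎

### 4.2. Proof of theorem 2

Apply Section 3.3 to a pseudorandom function with key length $\lambda$, and take $L=\lambda$. Then $K\ge\lambda$, and $K$ is polynomially bounded in $\lambda$. Let $J=\lceil5/\varepsilon\rceil$ and choose a prime $w\in[K^J,2K^J]$. The rank $r=Kw$ is polynomially bounded in $\lambda$, and
$$K\le r^{\varepsilon/5}.\tag{4.2}$$
For large $\lambda$ we have $w^2\le2^\lambda$, so the labels $z_c$ can be chosen distinct. Restrict to a sequence of large $\lambda$ along which $r$ increases. Lemma 4 gives the stated properties of $C_0$. It also gives part (b), because $C_0$ has exactly $S-r$ non-zero entries.

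*Part (a).* Fix $C\in\mathcal N(r^{-3})$ and put $\Delta=\hat C^{\rm or}-C$. Let $G_0$ be the restriction of $G$ to the support of $C_0$. The least squares property gives
$$\|\Delta\|^2\le2\tau\langle G_0,\Delta\rangle.\tag{4.3}$$
In particular $\|\Delta\|\le2\tau\|G_0\|$. By the $\chi^2$ tail bound, the event $\|G_0\|>2\sqrt S$ contributes $O(\tau^2)$ to the risk. Outside that event, $\hat C^{\rm or}$ lies in
$$\mathcal B=\{C'\in\mathcal M:\|C'-C\|\le4\tau\sqrt S\}.$$
Since $\tau\le r^{-5}$ and $S=O(r^2)$, we have $\mathcal B\subseteq\mathcal N(2r^{-3})$.

By lemmas 4(d) and 5, each member of $\mathcal B$ is $\Psi\{\mathbf x(t,\kappa),\omega\}$, with $(t,\omega)$ in a fixed cube of side $O(\tau r^3)$. Divide this cube into cells of side $2^{-L}\tau r^{-3}$ in $t$ and $\tau r^{-3}$ in each co-ordinate of $\omega$. The co-ordinates of $\mathbf x(t,\kappa)$ are $O(2^L)$-Lipschitz in $t$. By lemma 4(b), two members with the same key and cell are therefore within $O(\tau r^{-2})\le\tau/\sqrt S$ of each other. So $\mathcal B$ has a $\tau/\sqrt S$-net $\mathcal B'$ with
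$$\log|\mathcal B'|=O(\lambda+L+Kr\log r)=O(Kr\log r).$$

Let $\zeta$ be the maximum of $|\langle G_0,C'-C\rangle|/\|C'-C\|$ over $C'\in\mathcal B'\setminus\{C\}$. It is a maximum of absolute standard normal variables, so $E\zeta^2=O(Kr\log r)$. When $\|G_0\|\le2\sqrt S$, approximating $\hat C^{\rm or}$ by a net point gives
$$\langle G_0,\Delta\rangle\le\zeta(\|\Delta\|+\tau)+2\tau.$$
With (4.3), this yields $\|\Delta\|^2=O\{\tau^2(\zeta^2+1)\}$. Hence $R_n(\hat C^{\rm or},r^{-3})=O(Kr\log r)$, and (a) follows from (4.2).

*Part (c).* Put $\mu=\tau/(\Lambda K)$ and $t=2^{-L}\mu/\eta$. Then $2^Lt\le r^{-3}$, and lemma 5 gives
$$C_{t,\kappa}\in\mathcal N(r^{-3}),\qquad\|C_{t,\kappa}-W_{t,\beta(\kappa)}\|=O(r2^{-\lambda}\tau)=o(\tau).\tag{4.4}$$
Suppose that, for infinitely many $r$, some polynomial size estimator has
$$R_n(\hat C,r^{-3})\le n\mu^2w^2/40.\tag{4.5}$$
Define $\hat\beta_c=1$ if the entry of $\hat C$ at $\iota(c)$ exceeds $\eta+\mu/2$, and $\hat\beta_c=0$ otherwise. Under $C_{t,\kappa}$, each wrong bit contributes at least $\mu^2/4$ to the squared error. By (4.5), the expected proportion of wrong bits is at most $1/10$.

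We now construct a distinguisher. Given $\beta\in\{0,1\}^{w^2}$, it samples $W_{t,\beta}+\tau G$, runs the estimator, and picks a uniform copy $c$. It accepts if $\hat\beta_c=\beta_c$. By condition 2 this is a polynomial size computation, and it does not use the key.

If $\beta=\beta(\kappa)$, then (4.4) shows that it accepts with probability at least $0.9-o(1)$.

If $\beta$ is uniform, condition on $c$ and on all the other bits. By lemma 5(c), the two values of $\beta_c$ give Gaussian means at distance at most $\Lambda K\mu=\tau$. No rule can then identify $\beta_c$ with probability above $\Phi(1/2)<0.7$, where $\Phi$ is the standard normal distribution function.

The advantage is at least $0.2-o(1)$, contradicting pseudorandomness. Thus (4.5) fails for all large $r$, and by (4.2),
$$R_n(\hat C,r^{-3})>\frac{w^2}{40\Lambda^2K^2}=\frac{r^2}{40\Lambda^2K^4}\ge r^{2-\varepsilon}.\qquad∎$$

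### 4.3. Proof of theorem 3

*Part (a).* Obtain $\tilde U$ from the leading $r$ left singular vectors of $Z$ by setting to zero all entries below $r^{-7}/2$ in absolute value. By Markov's inequality, $\|G\|\le2r^2$ with probability at least $3/4$. On this event, if $\alpha$ is large, the perturbation bound shows that $\tilde U$ has the correct support and that $\|\tilde U-U\|=O(r^3\tau)$.

At $\Delta=U-\tilde U$, the first term of (2.1) equals $\|\Delta^T\Delta\|$. Hence the convex correction satisfies
$$f(\hat\Delta)\le2\|\tilde U-U\|^2+1/n=O(r^6/n).$$
Both $\|\hat U^T\hat U-I\|$ and $\|\hat\Delta\|^2$ are at most $f(\hat\Delta)$. This proves (4.1) with $\nu=1$.

*Part (b).* We reduce from circuit satisfiability, and may assume that $\alpha$ is a positive integer. Let $\phi(\kappa)$ be a circuit of large size $N$, with no second input. Let $J=\lceil2/\varepsilon\rceil$, choose a prime $w\in[N^J,2N^J]$, and put $L=\lceil2(\alpha+4)\log_2w\rceil$. Apply Section 3.3 with singular values $r,\dots,1$. For large $N$ we have $K=O(N+L)\le w^\varepsilon$, so
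$$r^{1-\varepsilon}<w,\qquad r^{\alpha+4}\le2^L\le2r^{2\alpha+8}.$$
Since $\nu>1$, we can take $n$ to be a fixed even power of $r$ so large that
$$n\ge r^\alpha,\qquad2^L\tau\le1/r,\qquad r^{\alpha+6}n^{-\nu}\le\tau^2/r.\tag{4.6}$$
Run the algorithm on $W_{\tau,\mathbf 1}+\tau G$, where $\mathbf 1$ is the string of ones. Both this input and the supports can be generated from the circuit in polynomial time.

Suppose that $\phi(\kappa)=1$ for some $\kappa$. By lemma 4, $C_{\tau,\kappa}$ is regular. By lemma 5(b), it is within $O(\tau/r)$ of $W_{\tau,\mathbf 1}$. With probability at least $2/3-o(1)$, the output $\hat U$ therefore meets the assumed guarantees for $C_{\tau,\kappa}$. We show how to extract a satisfying key on this event.

Fewer than $w$ columns violate the support inclusion, and each lies in $w$ of the $w^2$ copies. So some copy $c$ contains none of them. Divide each column of $\hat U$ in this copy by its entry in row 0. Let $b_k$ be its restriction to the shared rows and the private rows of $c$.

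The entries of $U$ in row 0 have absolute value at least $r^{-3}$, while $\|\hat U-U\|\le r^\alpha\tau\le r^{-5}$. Hence each $b_k$ is within $O(r^{\alpha+3}\tau)=o(1)$ of $a_k(x^c)$, where $x^c$ is the true state of the copy. By (4.1) and (4.6), on each edge of $H$,
$$|1+b_k^Tb_l|\le4r^{\alpha+6}n^{-\nu}\le\delta,\qquad\delta=4\tau^2/r.$$
Lemmas 2 and 1(b) produce a vector $\hat x$ satisfying equations (i), (ii) and (iv) of Section 3.3 up to $O(\delta)$. It is read from the probes, so each of its co-ordinates is within $O(r^{\alpha+3}\tau)=O(2^L\tau/r)$ of that of $x^c$.

In particular, $\hat y_L=2^L\tau\{1+O(1/r)\}$. The doubling equations give
$$\hat y_0=2^{-L}\hat y_L+O(\delta)=\tau\{1+O(1/r)\}.$$
Since $\hat y_0(\hat y_0-\hat t)=O(\delta)$, we also have $\hat t=\tau\{1+O(1/r)\}$.

Divide every wire by $\hat t$. By (i), each quotient is within $O(1/r)$ of 0 or 1. By (ii), the rounded quotients obey every gate, and the output rounds to 1. The rounded key wires thus satisfy $\phi$.

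The reduction tries every copy and checks each resulting key. It never accepts an unsatisfiable circuit, and it accepts a satisfiable one with probability at least $2/3-o(1)$. Hence NP = RP. ∎

## 5. Discussion

The difficulty in these examples does not come from variable selection or from close singular values. Condition 2 permits $d_k=2^{r-k}$, and by lemma 4(a) thresholding $Z$ finds the support with probability tending to 1 as $n\to\infty$. The obstacle is that the oracle model has many branches meeting at $C_0$. Each has about $r$ free parameters, but to a polynomial time observer their union appears to have nearly $r^2$. We took $q=r$ for convenience; zero columns may be appended.

The lower bounds are worst case statements about specially constructed supports, with $r$ growing. They do not preclude gains from orthogonality for typical supports, or at points where the constraints meet transversally, which Curtis and Shader (2020) characterized. Uniformity in (1.3) is essential, since an estimator that knows $C_0$ can have zero risk at that one point. The hard alternatives lie within $O(r/\sqrt n)$ of $C_0$, on the usual local scale.

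Two questions remain. First, the factors $r^\varepsilon$ arise from the size of the pseudorandom function, and we do not know the exact order of the gap. Second, our singular vectors have $O(r)$ non-zero entries. When each has $s\gg r$ of them, theorem 1 still permits a gap between $s$ and $rs$, and we do not know whether it occurs.
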